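\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rank}{\textup{rank}\,}
\newcommand{\rankpsd}{\textup{rank}_{\textup{psd}}\,}
\newcommand{\rankover}[1]{\textup{rank}^{#1}_{\textup{psd}}\,}
\renewcommand{\S}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Dependence of psd rank on the field]{Positive semidefinite rank depends on the field at rank three, and without bound at rank four}
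\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a nonnegative matrix with entries in a field $F\subseteq\RR$, we compare the positive semidefinite (psd) rank with its restricted version, in which the factors must have entries in $F$. The two agree whenever the psd rank is at most two. At psd rank three they can differ for $F=\QQ$, but the restricted rank is bounded by an absolute constant. At psd rank four there is no such bound: we give an explicit family whose restricted rank is unbounded for $F=\QQ(\pi)$. The same construction has unbounded rational psd rank if the uniformity conjecture for rational points on curves holds.
\end{abstract}

\maketitle

The \emph{positive semidefinite (psd) rank} \cite{GPT13,FMP12} measures the size of semidefinite lifts of polytopes. Fawzi, Gouveia and Robinson \cite{FGR16} found a rational matrix of psd rank four that has no rational psd factorization of size four. In this note we determine the smallest psd rank at which restricting the field of the factors has a cost, and the smallest at which that cost can be unbounded.
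\begin{itemize}
\item At psd rank two the field never matters (Proposition~\ref{prop:two}).
\item At psd rank three the rational psd rank can be larger (Proposition~\ref{prop:example}), but over every subfield of $\RR$ the restricted rank is at most an absolute constant (Theorem~\ref{thm:three}).
\item At psd rank four the restricted rank is unbounded over $\QQ(\tau)$, for every transcendental $\tau\in\RR$. It is also unbounded over $\QQ$, provided that the uniformity conjecture of Caporaso, Harris and Mazur holds (Theorem~\ref{thm:four}).
\end{itemize}
Only the last sentence is conditional, and we have not been able to remove its hypothesis.

The result of \cite{FGR16} was generalized by Shitov \cite{Shi17a}, who separated the psd ranks over $\QQ$ and over $\QQ(\alpha)$ for every real algebraic irrational $\alpha$. His matrices have large psd rank, and his proof gives a gap of at least one. For the nonnegative rank, the corresponding question of Cohen and Rothblum \cite{CR93} was answered in \cite{CKMSW17,Shi17b}.

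We write $\S^k$ for the space of real symmetric $k\times k$ matrices, with the trace inner product, and $\S^k_+$ for its psd cone.

\begin{definition}
Let $F$ be a subfield of $\RR$ and let $M$ be a nonnegative matrix over $F$. We denote by $\rankover{F}M$ the least $k$ such that $M_{ij}=\langle A_i,B_j\rangle$ for some matrices $A_i,B_j\in\S^k_+$ with entries in $F$. The \emph{psd rank} of $M$ is $\rankpsd M=\rankover{\RR}M$.
\end{definition}

We start with psd rank two. The proof uses the description of size two factorizations by nested conics \cite{GRT15}. The special role of three contact points and three tangents appears in \cite{KRR18}, and descent through a totally real extension appears in \cite{Hil09,Sch16}.

\begin{proposition}\label{prop:two}
If $M$ has entries in $F$ and $\rankpsd M\le2$, then $\rankover{F}M=\rankpsd M$.
\end{proposition}

\begin{proof}
If $\rank M\le2$, then the cone spanned by the rows is spanned by $\rank M$ of them, and both psd ranks equal $\rank M$. So let $\rank M=3$. We may assume that no row or column is zero or proportional to another. Write $M_{ij}=\ell_j(p_i)$ with $p_i\in F^3$ and linear forms $\ell_j$ over $F$. A real factorization of size two gives an isomorphism $\Phi:\RR^3\to\S^2$ with $A_i=\Phi(p_i)$ and $\ell_j=\langle\Phi(\cdot),B_j\rangle$. The quadratic form $q=\det\circ\,\Phi$ satisfies
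\begin{equation}\label{eq:nested}
q(p_i)\ge0\ \text{ for all } i,\qquad q\le0\ \text{ on }\ker\ell_j\ \text{ for all } j.
\end{equation}
Put $p=\sum p_i$ and $\ell=\sum\ell_j$. Since $\sum A_i$ and $\sum B_j$ are positive definite, $q(p)>0$ and $q$ is negative definite on $\ker\ell$.

It suffices to find a form $q'$ over $F$ that is close to $q$, satisfies \eqref{eq:nested}, and has a nontrivial zero in $F^3$. Indeed, such a form is a positive multiple of $\det\circ\,\Phi'$ for an isomorphism $\Phi'$ over $F$, and we can choose the sign of $\Phi'$ so that $\Phi'(p)$ is positive definite. Then $\ell$ is positive on the nonzero points of the cone $\Phi'^{-1}(\S^2_+)$. As $\ell(p_i)>0$ and $\ell_j(p)>0$, the conditions \eqref{eq:nested} place each $p_i$ in this cone and each $\ell_j$ in its dual.

Call a row or column \emph{tight} if its factor has rank one. The conditions for the other rows and columns are strict, so they survive small perturbations. For a tight column $j$, the zeros of $q$ in $\ker\ell_j$ form a line $N_j$.

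Suppose first that at most two rows are tight. A plane contains at most two lines on which $q$ vanishes. Hence there is a linear form $m$ that vanishes at the tight $p_i$, but on no $N_j$ other than those spanned by a tight $p_i$. Let $q_1=q-\varepsilon m^2$ with $\varepsilon>0$ small. The only conditions in \eqref{eq:nested} that are not strict for $q_1$ come from the tight rows $i$ and the columns with $N_j=\RR p_i$. Near $q_1$, they follow from the requirements that $q'(p_i)=0$ and that $p_i$ be $q'$-orthogonal to $\ker\ell_j$. These are linear equations over $F$ satisfied by $q_1$, so they have solutions $q'$ over $F$ close to $q_1$. A tight row supplies the zero of $q'$. If there is no tight row, we write $q_1=\det\circ\,\Phi_1$ and approximate $\Phi_1$ instead.

By transposition, it remains to treat the case of at least three tight rows and three tight columns. After a change of basis, $A_1=e_1e_1^T$ and $A_2=e_2e_2^T$. Every tight column then has $B_j=b_jb_j^T$ with $b_j=(\pm\sqrt{M_{1j}},\pm\sqrt{M_{2j}})$. Three of these $B_j$ span $\S^2$, so $\Phi$ is defined over the field $K$ generated over $F$ by the square roots. Every $F$-embedding $\sigma:K\to\CC$ is real. The conjugate form $q^\sigma$ vanishes at the tight $p_i$. It is also nonpositive on $\ker\ell_j$ for tight $j$, because $\ell_j=(b_j^\sigma)^T\Phi^\sigma(\cdot)\,b_j^\sigma$. Since $K$ is dense in $K\otimes_F\RR=\prod_\sigma\RR$, there is a $c\in K$ close to one whose other conjugates are small and positive. We take $q'=\sum_\sigma\sigma(c)q^\sigma$.
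\end{proof}

The next proposition shows that the ranks separate at the first opportunity. Its final step is the argument of \cite{FGR16}, and rank one factors are forced as in \cite[Lemma 5.2]{Shi17a}.

\begin{proposition}\label{prop:example}
The matrix $M$ below has $\rankpsd M=3$ and $\rankover{\QQ}M>3$.
\[
M=\begin{pmatrix}1&1&0&0&1\\1&2&0&1&0\\0&0&1&1&2\\0&1&1&2&1\\1&0&1&2&4\end{pmatrix}
\]
\end{proposition}

\begin{proof}
The matrix $M$ is the entrywise square of the product
\[
\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\1+\sqrt2&-1-\sqrt2&1\\2+\sqrt2&-1-\sqrt2&1\end{pmatrix}
\begin{pmatrix}1&1&0&0&1\\1&\sqrt2&0&1&0\\0&0&1&1&-\sqrt2\end{pmatrix},
\]
so $\rankpsd M\le3$. Consider a rational factorization of size three. If a row factor has rank at least two, then all columns that vanish in that row are proportional. Hence $A_1$ and $A_2$ have rank one, and by symmetry so do $B_1$ and $B_2$. A rational symmetric matrix of rank one is a rational multiple of $aa^T$ with $a$ rational. So $M_{11}M_{22}/(M_{12}M_{21})=2$ is a rational square, which is false. Finally, Proposition~\ref{prop:two} excludes $\rankpsd M\le2$.
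\end{proof}

The two theorems need several standard facts, which we collect here.

\begin{proposition}\label{prop:facts}
\quad
\begin{enumerate}
\item \cite[Ch.~4, 5]{BCR98} If a finite system of polynomial equations and inequalities over an ordered field is solvable in some ordered extension, then it is solvable in every real closed ordered extension.
\item \cite[Ch.~3]{EP05} Given finitely many pairwise incomparable valuation rings of a field, their intersection maps onto the product of their residue fields.
\item \cite[Ch.~3]{EP05} Let $L/L_0$ be a valued function field in one variable, with value groups $\Gamma\supseteq\Gamma_0$. If $\Gamma/\Gamma_0$ is not a torsion group, then it is finitely generated of rank one and the residue extension is algebraic.
\item \cite[Ch.~3, 5]{EP05} Let $L/L_0$ be a finite extension of valued fields with the same value group and the same residue field, of characteristic zero. Then $L$ lies in the henselization of $L_0$. Hence a valued embedding of $L_0$ in an algebraically closed valued field has only one valued extension to $L$.
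\item \cite{PC83} Every ordered field embeds, with its order, in a Hahn series field $\RR((G))$ with $G$ divisible. Such a series field is real closed.
\item \cite{Mum61,Sak84} Weil divisors on a normal projective complex surface have rational intersection numbers, defined by a pullback to the minimal resolution that preserves effectivity. The Hodge index theorem holds, and $(K+\Gamma)\cdot\Gamma\ge-2$ for the canonical divisor $K$ and every irreducible curve $\Gamma$.
\end{enumerate}
\end{proposition}

We turn to the upper bound at psd rank three, which we translate into a statement about sums of squares in a tensor product of fields. Such tensor products were used to study semidefinite lifts by Scheiderer \cite{Sch21}.

Suppose that there are fields $F_n\subseteq\RR$ and matrices $M_n$ over $F_n$ with $\rankpsd M_n\le3$ and $\rankover{F_n}M_n\to\infty$. Let $I_n$ and $J_n$ index the rows and columns of $M_n$, and let $I$ and $J$ be their disjoint unions. Fix a nonprincipal ultrafilter $\cU_0$ on $\NN$. Call $X\times Y\subseteq I\times J$ \emph{bounded} if the psd ranks over $F_n$ of the submatrices of $M_n$ that it selects are bounded for $n$ in some member of $\cU_0$.

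There are ultrafilters $\cU_1$ on $I$ and $\cU_2$ on $J$ such that no $X\times Y$ with $X\in\cU_1$, $Y\in\cU_2$ is bounded. Otherwise, compactness of the spaces of ultrafilters would give a cover of $I\times J$ by finitely many bounded rectangles. We could refine it to a partition into rectangles and bound $\rankover{F_n}M_n$ on a member of $\cU_0$ by subadditivity. Both $\cU_1$ and $\cU_2$ project to $\cU_0$, since empty submatrices have rank zero.

Let $R_0,R_1,R_2$ be the ultrapowers of $\RR$ along $\cU_0,\cU_1,\cU_2$, and let $K_e\subseteq R_e$ be the corresponding ultraproducts of the fields $F_n$. For $e=1,2$ we have $K_0\subseteq K_e$, $R_0\subseteq R_e$, and the following properties.
\begin{itemize}
\item The field $K_e$ is dense in $R_e$.
\item Every element of $R_e$ is bounded by an element of $K_0$, because $I_n$ and $J_n$ are finite.
\item The fields $K_e$ and $R_0$ are linearly disjoint over $K_0$, because a homogeneous linear system over $F_n$ with a nonzero real solution has one over $F_n$.
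\end{itemize}
Put
\[
\cA=K_1\otimes_{K_0}K_2,\qquad \cA'=R_1\otimes_{R_0}R_2 .
\]
A tensor $\sum x_l\otimes y_l$ is represented by the $I_n\times J_n$ matrices with entries $\sum x_l(i)y_l(j)$. It is zero exactly when these entries vanish \emph{almost everywhere}, meaning on some $X\times Y$ with $X\in\cU_1$, $Y\in\cU_2$. For the less obvious direction, orthogonal projections onto the spans of the vectors $(x_l(i))_l$, $i\in X\cap I_n$, define a symmetric matrix over the base field that fixes $(x_l)_l$ and kills $(y_l)_l$.

The matrices $M_n$ have rank at most six, so they define an element $\mu\in\cA$. Their real factorizations give psd $3\times3$ matrices $A$ over $R_1$ and $B$ over $R_2$ with $\mu=\langle A,B\rangle$ in $\cA'$. Let $\cP\subseteq\cA$ consist of the finite sums of elements $(\alpha\otimes\beta)h^2$ with $\alpha,\beta\ge0$ and $h\in\cA$. Since $(\alpha\otimes\beta)(\sum x_l\otimes y_l)^2=\langle\alpha xx^T,\beta yy^T\rangle$, our choice of ultrafilters gives
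\begin{equation}\label{eq:notin}
\mu\notin\cP .
\end{equation}
We will contradict this with two lemmas. The first is an analogue for ideals of \cite[Lemma 4.4]{Sch16}. Both use the identity
\begin{equation}\label{eq:small}
2(\eta+x\otimes y)=(1+x)\otimes(\eta+y)+(1-x)\otimes(\eta-y)\qquad(\eta\in R_0),
\end{equation}
whose factors are nonnegative when $|x|\le1$ and $|y|\le\eta$.

\begin{lemma}\label{lem:descent}
Suppose that $\mu=\sum s_j^2$ in $\cA'$, and that the ideal of $\cA'$ generated by the $s_j$ can be generated by elements of $\cA$. Then $\mu\in\cP$.
\end{lemma}

\begin{proof}
We first check that $\cA'$ is faithfully flat over $\cA$. It is flat because the field $R_e$ is flat over its subring $K_e\otimes_{K_0}R_0$. Given a homomorphism from $\cA$ to a field $\Omega$, take a minimal prime of $\Omega\otimes_{K_0}R_0$. The nonzero elements of $K_e\otimes_{K_0}R_0$ are not zero divisors in this ring, so they avoid the prime. Hence the homomorphism extends to one from $\cA'$ to a larger field, which proves faithfulness.

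Let $h=(h_1,\dots,h_m)\in\cA^m$ generate the ideal, and write $|h|^2=\sum h_a^2$. For each $g\in\cA'$ there is a $c\in K_0$ such that $c-g^2$ is a sum of squares, since elements of $R_1$ and $R_2$ are bounded by elements of $K_0$. Expressing the $h_a$ through the $s_j$, we find that $\mu-\delta|h|^2$ is a sum of squares of elements of the ideal for some positive $\delta\in K_0$. Thus $\mu=\delta|h|^2+|Wh|^2$ for a matrix $W$ over $\cA'$. By faithful flatness,
\[
W^TW=G+\sum z_\nu Z_\nu ,
\]
where $z_\nu\in\cA'$, and $G,Z_\nu$ are matrices over $\cA$ with $h^TGh=\mu-\delta|h|^2$ and $h^TZ_\nu h=0$.

Approximate the tensor factors occurring in $W$ and $z_\nu$ by elements of $K_1$ and $K_2$. This gives $W'$ and $z'_\nu$ over $\cA$, and
\[
\mu=|W'h|^2+\delta|h|^2+h^TEh,\qquad E=G+\sum z'_\nu Z_\nu-W'^TW' .
\]
Each $E_{ab}\in\cA$ is a sum of $r$ pure tensors, with $r$ independent of the approximation. If the approximation is good enough, the matrices representing $E_{ab}$ have entries of absolute value at most $\eta=\delta/(mr)$ almost everywhere.

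Every row of a matrix of rank $r_0$ is a combination, with coefficients in $[-1,1]$, of the rows that meet an $r_0\times r_0$ minor of largest absolute value. Hence $E_{ab}$ is a sum of $r$ tensors $x\otimes y\in\cA$ with $|x|\le1$ and $|y|\le\eta$. By \eqref{eq:small} we have $r\eta\pm E_{ab}\in\cP$, and so
\[
\delta|h|^2+h^TEh=\frac14\sum_{a,b}\Big[(r\eta+E_{ab})(h_a+h_b)^2+(r\eta-E_{ab})(h_a-h_b)^2\Big]\in\cP.\qedhere
\]
\end{proof}

The second lemma lets us move a zero of a function on a curve to the complex conjugate point. Let $L\subseteq R_1$ be a function field in one variable over $R_0$. Put $C_2=R_2(\sqrt{-1})$ and
\[
D_0=L\otimes_{R_0}R_2\subseteq\cA',\qquad D=L\otimes_{R_0}C_2 .
\]
These are Dedekind domains. The nonzero primes $\mathfrak m_P$ of $D$ correspond to the $R_0$-embeddings $P:L\to C_2$, which we call points. Conjugation on $C_2$ acts on $D$ and on the points.

\begin{lemma}\label{lem:flip}
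For every point $P\ne\bar P$ there is an identity $1=c_1\bar c_1+\theta\,c_2\bar c_2$, where $c_1,c_2\in\mathfrak m_P^{-1}\mathfrak m_{\bar P}$, $\theta\in D_0$, and $\theta-\frac12$ is a sum of squares in $\cA'$.
\end{lemma}

\begin{proof}
In each of $R_0,R_1,R_2,C_2$, the elements bounded by an integer form a valuation ring, with residue field $\RR$ or $\CC$. Let $v$ be the valuation of $L$ induced from $R_1$, and let $w$ be the one induced by $P$.

We claim that there is a $t\in L\setminus R_0$ such that $w$ has the same value group and residue field on $R_0(t)$ as on $L$. Let $\Gamma_0\subseteq\Gamma$ be the value groups of $R_0$ and $L$. As $\Gamma_0$ is divisible, Proposition~\ref{prop:facts}(3) shows that $\Gamma/\Gamma_0$ is trivial or infinite cyclic. If the residue field is $\RR$, take a nonconstant $t$ whose value generates $\Gamma/\Gamma_0$. If it is $\CC$ and $\Gamma=\Gamma_0$, take $t$ with residue $\sqrt{-1}$.

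In the remaining case, let $\Delta$ be the largest convex subgroup of $\Gamma$ contained in $\Gamma_0$. For the coarsening of $w$ with value group $\Gamma/\Delta$, the residue field of $L$ is algebraic over that of $R_0$, which is real closed. The two are different, since $w$ has residue field $\CC$. Thus $w(t_0^2+1)>\Delta$ for some $t_0\in L$. The convex subgroup generated by this value is not contained in $\Gamma_0$. Since $\Gamma_0$ is divisible, that subgroup contains a positive value $w(g)$ that generates $\Gamma/\Gamma_0$. The substitution $t_0\mapsto(t_0-1/t_0)/2$ doubles $w(t_0^2+1)$, so we may assume $w(t_0^2+1)>w(g)$. Then $t=t_0+g$ has $w(t^2+1)=w(g)$, which proves the claim.

The element $z=t-t(P)$ of $D$ has simple zeros $P,P_1,\dots,P_r$, because $L/R_0(t)$ is separable. By Proposition~\ref{prop:facts}(4), the valuations $w_j$ induced by the $P_j$ differ from $w$. Since $\bar P$ induces $w$, it is not a zero of $z$. Distinct valuations among $v,w,w_1,\dots,w_r$ are incomparable, as their residue fields are algebraic over $\RR$. By Proposition~\ref{prop:facts}(2), some $a\in L$ has residue one at $w$ and residue zero at those that differ from $w$. The monic polynomials
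\[
f_1(Z)=(Z-a(P))(Z-a(\bar P)),\qquad f_2(Z)=Z\prod_{j}(Z-a(P_j))(Z-a(\bar P_j))
\]
have coefficients in the valuation ring of $R_2$, and they reduce to $(Z-1)^2$ and $Z^{2r+1}$. Hence $g_1f_1+g_2f_2=1$ for some polynomials $g_1,g_2$ over that ring.

Put $e=g_2(a)f_2(a)\in D_0$ and $\varphi=1-(1-e)^2$. Then $e(P)=e(\bar P)=1$ and $\varphi(P_j)=0$. The required identity holds with
\[
c_1=\varphi\,\bar z/z,\qquad c_2=1-e,\qquad\theta=1+\varphi .
\]
The residue of $a$ at $v$ is zero or one. So $\varphi$ differs from zero or one by a finite sum of tensors $x\otimes y$ in which one factor is bounded by an integer and the other is infinitesimal. By \eqref{eq:small} and its mirror image, $\theta-\frac12$ is a sum of squares.
\end{proof}

\begin{theorem}\label{thm:three}
There is a constant $C$ such that $\rankover{F}M\le C$ for every field $F\subseteq\RR$ and every nonnegative matrix $M$ over $F$ with $\rankpsd M\le3$.
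\end{theorem}

\begin{proof}
If not, we are in the situation above, and $\mu\ne0$ by \eqref{eq:notin}. Write $A=\sum a_\alpha a_\alpha^T$ and $B=\sum b_\beta b_\beta^T$, with linearly independent vectors in each sum. Then $\mu=\sum(a_\alpha\cdot b_\beta)^2$. Let $\mathfrak a$ be the ideal generated by the $a_\alpha\cdot b_\beta$. Also write $\mu=\sum x_l\otimes y_l$ in $\cA$ with as few terms as possible, and let $E\subseteq K_1$ be the field generated by the $x_l$ over $K_0$. In each case below we show that $\mu\in\cP$.

We need one observation about divisors. By linear disjointness, $K_0$ is algebraically closed in $E$, so $E\otimes_{K_0}K_2$ is a regular Noetherian domain. In it, consider the ideal
\[
\mathfrak h=\prod_{\mathfrak p}\mathfrak p^{\lfloor\ord_{\mathfrak p}(\mu)/2\rfloor},
\]
where $\mathfrak p$ runs over the primes of height one. Let $L\subseteq R_1$ be finitely generated over $R_0$ and contain $E$. The regular domains $L\otimes_{R_0}R_2$ and $L\otimes_{R_0}C_2$ arise from $E\otimes_{K_0}K_2$ by localization and by base change along separable field extensions. These operations are flat and preserve radical ideals. Hence the extension of $\mathfrak h$ to either ring is given by the same formula in that ring.

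\emph{Case 1: $\rank A+\rank B>3$.} Modulo any maximal ideal of $\cA'$, the $a_\alpha$ remain independent and so do the $b_\beta$. They cannot span orthogonal subspaces in dimension three. Thus $\mathfrak a=(1)$, and Lemma~\ref{lem:descent} applies.

\emph{Case 2: $\rank A=\rank B=1$.} Here $\mu=(a_1\cdot b_1)^2$. Taking $L$ to contain the entries of $a_1$, we see that $\mathfrak a=\mathfrak h\cA'$, and Lemma~\ref{lem:descent} applies.

By symmetry we may now assume that $\rank A=1$ and $\rank B=2$. After permuting coordinates, $A=\lambda uu^T$ with $\lambda>0$ and $u=(1,u_1,u_2)$.

\emph{Case 3: $u_1,u_2$ are algebraically independent over $R_0$.} Let $\mathfrak a'\subseteq\mathfrak a$ be generated by $\mu$ and its images under all $R_0$-derivations of $R_1$. This ideal contains $u^TBu$ and its partial derivatives in $u_1,u_2$, and so it contains every entry of $Bu$. These entries generate $\mathfrak a$, so $\mathfrak a'=\mathfrak a$. A transcendence basis $(z_j)$ of $E/K_0$ remains independent over $R_0$. Hence each $\partial/\partial z_j$ extends to an $R_0$-derivation of $R_1$, and each such derivation restricts on $E$ to an $R_1$-combination of the $\partial/\partial z_j$. Thus $\mathfrak a$ is generated by the elements $\mu$ and $\partial\mu/\partial z_j$ of $\cA$, and Lemma~\ref{lem:descent} applies.

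\emph{Case 4: $u_1,u_2$ are algebraically dependent over $R_0$.} The $y_l$ are linearly independent over $R_0$, so every $x_l$ lies in $\lambda R_0(u_1,u_2)$. Dividing $\mu$ by $|x_1|$ does not affect \eqref{eq:notin}, so we may assume that $E\subseteq L=R_0(u_1,u_2,\sqrt\lambda)$ and that $\lambda\in R_0(u_1,u_2)$. If $L=R_0$, then $\mu$ is a nonnegative element of $K_2$ and lies in $\cP$.

Otherwise we are in the setting of Lemma~\ref{lem:flip}, and $\mu=s\bar s$ with $s=a_1\cdot(b_1+\sqrt{-1}\,b_2)\in D$. For each point with $\ord_Ps>\ord_{\bar P}s$, multiply $s\bar s$ by the identity of that lemma $\lfloor(\ord_Ps-\ord_{\bar P}s)/2\rfloor$ times. Expanding gives
\[
\mu=\sum_j\theta_jg_j\bar g_j,\qquad \ord_Pg_j\ge\lfloor\ord_P(\mu)/2\rfloor\ \text{ for all points }P,
\]
where each $\theta_j\in D_0$ is a positive rational number plus a sum of squares in $\cA'$. Let $\mathfrak b\subseteq D_0$ be generated by the real and imaginary parts of the $g_j$. The displayed inequality gives $\mathfrak b\subseteq\mathfrak hD_0$. Since $\mu\in\mathfrak b^2$ and $D_0$ is a Dedekind domain, equality holds. So $\mu$ is a sum of squares of elements that generate $\mathfrak h\cA'$, and Lemma~\ref{lem:descent} applies once more.
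\end{proof}

We now come to psd rank four. Our matrices are built from the Laurent polynomial
\[
f(U,V)=(U^2-2)^2+U^3-6U+V+\frac8V,
\]
which vanishes at the conjugate points $\pm(\sqrt2,2\sqrt2)$. Let $M_F$ be the infinite matrix with rows $(u,v)$ and columns $(s,t)$ in $F\times F_{>0}$, and with entries
\[
f\Big(\frac{u-s}{t},\frac{v}{t^4}\Big).
\]

\begin{lemma}\label{lem:upper}
The matrix $M_F$ has a real psd factorization of size four.
\end{lemma}

\begin{proof}
Put $p_1=(U-\sqrt2)(U+\sqrt2+\frac12)$ and $p_2=(\sqrt2-\frac14)^{1/2}(U-\sqrt2)$. Then
\[
f=p_1^2+p_2^2+(V-2\sqrt2)^2/V .
\]
Write $p_1((u-s)/t)=c_0+c_1u+t^{-2}u^2$ and $p_2((u-s)/t)=d_0+d_1u$, and set
\[
a_1=(1,u,u^2,0),\quad a_2=(0,0,v^{1/2},v^{-1/2}),\quad b_1=(c_0,c_1,t^{-2},-2\sqrt2\,t^2),\quad b_2=(d_0,d_1,0,0).
\]
The entry of $M_F$ is $\sum(a_\alpha\cdot b_\beta)^2=\langle a_1a_1^T+a_2a_2^T,\;b_1b_1^T+b_2b_2^T\rangle$.
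\end{proof}

For the lower bound we need Hilbert's irreducibility theorem in a form that does not depend on the coefficients of the polynomial. Bounds of this kind are discussed in \cite{DW08}.

\begin{definition}
A field $F$ is \emph{uniformly Hilbertian} if for every $d$ there is a finite set $S\subseteq F$ with the following property. Whenever $P\in F[T,Z]$ has total degree at most $d$, is monic in $Z$, and has no root $Z\in F(T)$, there is an $a\in S$ such that $P(a,Z)$ has no root in $F$.
\end{definition}

Such a $P$ has at most $d$ irreducible factors $Q$, each of degree $n\ge2$ in $Z$. A factor that is not absolutely irreducible has at most $d^2$ zeros in $F^2$, by B\'ezout's theorem. Every other factor defines a connected $n$-sheeted cover of the $T$-line. This cover has at least one finite branch point, and at most $d^2$ branch points in all. The count of tangencies in the next proof is in the spirit of work on B\"uchi's problem over function fields; see \cite{Pas13}.

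\begin{lemma}\label{lem:function}
The field $F=\QQ(\tau)$, with $\tau$ transcendental, is uniformly Hilbertian.
\end{lemma}

\begin{proof}
We regard $\tau$ as a variable. Let $Q$ be an absolutely irreducible factor with a nonconstant branch point. We claim that the number of $a\in\QQ$ for which $Q(a,Z)$ has a root in $F$ is bounded in terms of $d$. This suffices. For each $Q$, there is at most one integer $\lambda$ such that all branch points of $Q(T+\lambda\tau,Z)$ are constant. So we can take $S=\{\lambda\tau+a\}$ with integers $0\le\lambda\le d$ and $1\le a\le N(d)$, for $N(d)$ large.

Let $\pi:Y\to\PP^1\times\PP^1$ be the normalization in the extension of $\CC(\tau,T)$ defined by $Q$. Its reduced branch curve $\Delta$ has degree $b\le d^2$ in $T$ and degree $h>0$ in $\tau$. Write $\pi^*\Delta=\sum r_j\Gamma_j$, and let $R=\sum(r_j-1)\Gamma_j$ be the ramification divisor. Let $H$ and $H'$ be the pullbacks of the lines on which $T$ and $\tau$, respectively, are constant. Then
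\[
H^2=H'^2=0,\qquad H\cdot H'=n,\qquad h\le R\cdot H\le nh,\qquad 0\le R\cdot H'\le nb .
\]
Let $a_1,\dots,a_N$ be values as in the claim, omitting the at most $d^2$ roots of the discriminant of $Q$. The line $\ell_i=\{T=a_i\}$ is not contained in $\Delta$, and the root of $Q(a_i,Z)$ gives a curve $\Sigma_i\subseteq Y$ that maps isomorphically onto it.

At a point where $\ell_i$ meets $\Delta$ with multiplicity one, each local branch of $\pi$ has the form $(z,T)\mapsto(z^r,T)$ in suitable coordinates. The branch containing $\Sigma_i$ must have $r=1$. Since $R\le\pi^*\Delta$, it follows that $R\cdot\Sigma_i\le2\sum_p(m_p-1)$, where the $m_p$ are the multiplicities of the points of $\ell_i\cap\Delta$. View the equation of $\Delta$ as a binary form of degree $h$ with coefficients in $\CC[T]$. Its discriminant is a nonzero polynomial of degree at most $2bh$, and it vanishes at $a_i$ to order at least $\sum_p(m_p-1)$. Hence
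\begin{equation}\label{eq:tangent}
\sum_iR\cdot\Sigma_i\le4bh .
\end{equation}

The canonical divisor of $Y$ is $R-2H-2H'$, and $H+H'$ is ample and Cartier. So Proposition~\ref{prop:facts}(6) gives $R\cdot\Gamma\ge-\Gamma^2$ for every irreducible curve $\Gamma$. In particular $\sum\Sigma_i^2\ge-4bh$. Also $\pi^*\Delta\cdot\Gamma_j\ge\max(0,r_j\Gamma_j^2)$, so
\[
R^2\ge-\sum(r_j-1)\Gamma_j^2\ge-(\pi^*\Delta)^2=-2nbh .
\]
The divisors
\[
\Theta=\sum_i\Sigma_i-\frac NnH,\qquad R'=R-\frac{R\cdot H}{n}H'-\frac{R\cdot H'}{n}H
\]
are orthogonal to $H$ and $H'$. They satisfy $\Theta^2\ge-4bh$ and $R'^2\ge-4nbh$, so the Hodge index theorem gives $|\Theta\cdot R'|\le4bh\sqrt n$. On the other hand, $\Theta\cdot R'=\Theta\cdot R\le4bh-Nh/n$ by \eqref{eq:tangent}. Dividing by $h$, we obtain $N\le4nb(1+\sqrt n)$.
\end{proof}

The \emph{uniformity conjecture} over $\QQ$ states that for each $g\ge2$ there is a bound on the number of rational points of a smooth projective curve of genus $g$ over $\QQ$. Caporaso, Harris and Mazur \cite{CHM97} deduced it from the weak Lang conjecture.

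\begin{lemma}\label{lem:rational}
The uniformity conjecture over $\QQ$ implies that $\QQ$ is uniformly Hilbertian.
\end{lemma}

\begin{proof}
Put $m=2d+2$, and choose an integer $0\le c\le d^3$ that is a branch point of no factor. For an absolutely irreducible factor $Q$, the function $T-c$ has a simple zero on the curve $Q=0$. Hence $Q(W^m+c,Z)=0$ is absolutely irreducible. It is an $n$-sheeted cover of the $W$-line with at least $m$ branch points, so its genus satisfies $2g-2\ge m-2n\ge2$. Its genus and its number of singular points are bounded in terms of $d$, and by the conjecture so is its number of rational points. We take $S=\{w^m+c\}$ with integers $0\le c\le d^3$ and $1\le w\le N(d)$, for $N(d)$ large.
\end{proof}

The last theorem shows that Theorem~\ref{thm:three} does not extend to psd rank four. A factorization over $F$ must respect both zeros of $f$, and we turn this into an impossible sum of squares. Extracting a sum of squares from a semidefinite lift is the method of \cite{Sch18}, and Hahn series were used for this purpose in \cite{BKT22}. Conjugate zeros obstruct rational sums of squares in \cite{Sch16}.

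\begin{theorem}\label{thm:four}
Let $F\subseteq\RR$ be uniformly Hilbertian with $\sqrt2\notin F$. For every $k$ there is a finite submatrix $M$ of $M_F$ with
\[
\rankpsd M=4\qquad\text{and}\qquad\rankover{F}M>k .
\]
This holds for $F=\QQ(\tau)$ with $\tau$ transcendental, and it holds for $F=\QQ$ if the uniformity conjecture over $\QQ$ is true.
\end{theorem}

\begin{proof}
The last sentence follows from Lemmas~\ref{lem:function} and~\ref{lem:rational}. By Lemma~\ref{lem:upper} and Theorem~\ref{thm:three}, it is enough to show that the ranks over $F$ are unbounded. Suppose that they are all at most $k$. Then over some ultrapower $K$ of $F$ there are psd matrices $A(u,v)$ and $B(s,t)$ of size $k$ that factor all of $M_F$.

\emph{Step 1: a generic row and column.} The defining property of the sets $S$ is first order, so it holds with the same sets in every elementary extension $K'$ of $F$. For $P\in K'[T,Z]$ monic in $Z$ and without a root in $K'(T)$, consider the set of $a\in F$ such that $P(a,Z)$ has no root in $K'$. These sets and the half-lines $F_{>n}$ have the finite intersection property, since we may multiply the polynomials and translate $T$. Take the ultrapower of $K'$ along an ultrafilter on $F$ containing all of them. The identity function of $F$ defines in it an element $x$ that is transcendental over $K'$, and $K'(x)$ is algebraically closed in the ultrapower.

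Apply this construction to $K$, adjoining $u$, and then to the result, adjoining $v$. We get an ordered field $K_1$ in which $N=K(u,v)$ is algebraically closed. The function $A(\cdot,\cdot)$ defines a psd matrix $A$ over $K_1$. A second copy $K_2$, with elements $s,t$ in place of $u,v$, carries a psd matrix $B$. The orthogonal projection argument used for $\cA$ gives
\begin{equation}\label{eq:generic}
\langle A,B\rangle=f\big((u-s)/t,\;v/t^4\big)\qquad\text{in }K_1\otimes_KK_2 .
\end{equation}
The sign of a nonzero element of $K[u,v]$ is found as follows. Divide by the largest absolute value of a coefficient, take standard parts, and read off the lexicographically leading coefficient, with $u$ before $v$.

\emph{Step 2: series expansions.} By Proposition~\ref{prop:facts}(5), embed $K$ in $\RR((G_0))$ with $G_0$ divisible. Let $G=G_0\times\xi^\QQ\times\eta^\QQ$ be ordered lexicographically, with $\xi,\eta>1$. Let $\Omega=\RR((G))$ be the real closed field of series with reverse well-ordered support. By the sign rule, the maps $(u,v)\mapsto(\xi,\eta)$ and $(s,t)\mapsto(\xi,\eta)$ embed $N$ and $K(s,t)$ in $\Omega$ as ordered fields.

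Let $\Lambda=\RR[U,V^\QQ]$, where rational powers of $V$ are allowed. Define a homomorphism $\psi:\Omega\to\Lambda((G))$ term by term, fixing $\RR$ and $G_0$ and setting
\[
\psi(\xi^\alpha\eta^\beta)=\xi^\alpha\eta^{4\beta}V^\beta\sum_{j\ge0}\binom{\alpha}{j}U^j(\eta/\xi)^j .
\]
This is well defined. Indeed $\eta/\xi<1$, and a product of two reverse well-ordered subsets of $G$ is reverse well-ordered, with each element arising in finitely many ways. On $N$, the map $\psi$ is the substitution $u\mapsto s+tU$, $v\mapsto t^4V$.

Call an $\RR$-algebra homomorphism $\chi:\Lambda\to\CC$ a \emph{node} if $(\chi(U),\chi(V))=\pm(\sqrt2,2\sqrt2)$, with any choice of the roots of $\chi(V)$. We apply $\chi$ to series coefficientwise. Then $\chi\psi$ restricts on $N$ to the embedding
\[
\zeta_\pm:N\to K(\sqrt2,s,t),\qquad u\mapsto s\pm\sqrt2\,t,\quad v\mapsto\pm2\sqrt2\,t^4 .
\]
For the plus sign and positive real roots, $\chi\psi$ maps the real closed field $\Omega$ into itself. Hence $\zeta_+$ preserves the order.

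\emph{Step 3: both zeros constrain the factors.} Let $\bar N,\Omega_1,\Omega_2$ be the real closures of $N$, $K_1$ and $K_2(\sqrt2)$. We use $\zeta_+$ to embed $N$ in $K_2(\sqrt2)$ and $\bar N$ in $\Omega_2$. As $N$ is algebraically closed in $K_1$, the fields $K_1$ and $\bar N$ are linearly disjoint over $N$. So we have an inclusion
\[
K_1\otimes_NK_2(\sqrt2)\subseteq\Omega_1\otimes_{\bar N}\Omega_2 .
\]
In the larger ring, a sum of squares vanishes only if every term does. Otherwise Proposition~\ref{prop:facts}(1) would let us specialize the first tensor factors to $\bar N$ and obtain a nontrivial vanishing sum of squares in $\Omega_2$. Now \eqref{eq:generic} gives $\langle A,B\rangle=f(\sqrt2,2\sqrt2)=0$ in these rings, and therefore $AB=0$.

Write $A=\sum e_iA_i$, with $e_i\in K_1$ linearly independent over $N$ and $A_i$ symmetric over $N$. Then $\zeta_+(A_i)B=0$ for all $i$. Since $\sqrt2\notin K_2$, conjugation gives $\zeta_-(A_i)B=0$ as well. Let $E\subseteq N^k$ be spanned by the columns of the $A_i$. We have shown that
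\begin{equation}\label{eq:ranges}
\text{the columns of $A$ lie in the span of $E$,}\qquad B\,\zeta_+(E)=B\,\zeta_-(E)=0 .
\end{equation}

\emph{Step 4: a sum of squares.} With $B$ and $E$ fixed, \eqref{eq:generic} and \eqref{eq:ranges} impose finitely many linear equations over $N$ on $A$. By Proposition~\ref{prop:facts}(1), we may replace $A$ by a psd solution over $\Omega$. In the same way, working over $K(\sqrt2,s,t)$, we may then replace $B$ by a psd solution over $\Omega$. Now \eqref{eq:generic} holds in $\Omega\otimes_K\Omega$.

Write $A=\sum a_\alpha a_\alpha^T$ and $B=\sum b_\beta b_\beta^T$. Applying $x\otimes y\mapsto\psi(x)y$ to \eqref{eq:generic} yields
\[
f(U,V)=\sum\big(\psi(a_\alpha)\cdot b_\beta\big)^2\qquad\text{in }\Lambda((G)).
\]
By \eqref{eq:ranges}, every node kills each series $\psi(a_\alpha)\cdot b_\beta$. A sum of nonzero squares in $\Lambda$ is nonzero, so none of these series involves an element of $G$ greater than one. Their constant terms $h_j\in\Lambda$ therefore satisfy $f=\sum h_j^2$ and vanish at every node.

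Comparing extreme powers of $V$, we see that all exponents of $V$ in the $h_j$ lie in $[-\frac12,\frac12]$. The coefficients $c_j,d_j\in\RR[U]$ of $V^{1/2}$ and $V^{-1/2}$ satisfy $\sum c_j^2=1$ and $\sum d_j^2=8$, so they are constants. Multiplying a node by a character $V^\beta\mapsto e^{2\pi\sqrt{-1}\,l\beta}$, with $l$ an integer, gives another node. By linear independence of characters, the part of $h_j$ whose exponents are congruent to $\frac12$ modulo one also vanishes at every node. This part is $V^{-1/2}(c_jV+d_j)$. Hence $\pm2\sqrt2\,c_j+d_j=0$ for both signs, so every $c_j$ is zero. This contradicts $\sum c_j^2=1$.
\end{proof}

\begin{remark}
The matrices in Theorem~\ref{thm:four} have ordinary rank at most six, and the psd factors in Lemma~\ref{lem:upper} have entries in $F(\sqrt2)$. Thus adjoining one square root lowers an arbitrarily large restricted rank to four. The constant in Theorem~\ref{thm:three} comes from compactness, and the proof gives no value for it. It is at least four by Proposition~\ref{prop:example}.
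\end{remark}

\end{document}
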